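# A Short Proof of the Optimality of Simple Policies for Discounted-Cost Cash Management with Brownian Demand

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Constantinides and Richard that a $(d,D,U,u)$ policy minimizes the expected discounted cost of managing a cash balance. The assumptions are theirs. Demand is a nondegenerate Wiener process with drift, transactions have positive fixed and proportional costs, and the linear holding and penalty rates exceed the discount rate times the corresponding proportional costs. We attach two areas to every interval through a linear boundary value problem. The shortest interval whose areas are at least the two fixed costs turns out to be the optimal no-transaction region. The proof, including the verification step, uses only elementary analysis and Itô's formula. Small changes treat the one-sided inventory problem and, under the analogous slope conditions, convex holding-penalty costs of polynomial growth.

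---

CONSTANTINIDES AND RICHARD [1] proved that a cash balance exposed to Brownian demand is best managed by means of four numbers $d\le D\le U\le u$. The balance is raised to $D$ when it is at or below $d$, lowered to $U$ when it is at or above $u$, and otherwise left alone. They call such a policy simple. Their theorem concerns discounted linear holding and penalty costs, with fixed plus proportional transactions costs that satisfy condition (3) below. It requires no symmetry. In discrete time, by contrast, Neave [7] had shown that simple policies need not be optimal.

The proof in [1] has two parts. A verification theorem of Richard [8] reduces the problem to a differential equation with six boundary conditions, and these conditions are then shown to have a solution. The second part is the hard one. Constantinides and Richard take the two constants of integration as unknowns. They locate the turning points of the derivative of the candidate value function and map out a feasible region for the constants. They then appeal to the intermediate value theorem to make two areas equal to the two fixed costs simultaneously.

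Harrison, Sellke and Taylor [4] solved a related problem in which the balance must stay nonnegative and the lower boundary is at zero. Dai and Yao [2] extended the theorem of [1] to convex costs, with a detailed proof that also gives uniqueness and an algorithm. They too work with the constants of integration, and they describe their argument as similar to that of [1] but considerably harder. Feng and Muthuraman [3] replace the free boundary problem by a monotone sequence of fixed boundary problems, and obtain optimality provided that the limit is continuously differentiable.

In this paper the unknown is the interval $(d,u)$ itself. On any interval, the derivative of the candidate value function is determined by a linear equation and two boundary values. We call the interval *wide* if the two resulting areas are at least the fixed costs. If one area is strictly too large, the corresponding endpoint can be moved inward without decreasing the other area. A shortest wide interval therefore satisfies both area equations at once. No turning points are computed, no feasible region is mapped, and no fixed point theorem, implicit function or iteration is needed.

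The reading of the fixed costs as areas is due to [1]. Our verification step is the standard lower bound argument of [2] and [4], with the terminal term handled as in Lakner and Reed [6]. The shape of the solution comes from the classical maximum principle. The moving boundaries of [3] are the nearest relative of our shrinking step, but we have not seen the shortest interval argument elsewhere.

Section 1 sets out the model. Section 2 and the appendix contain the whole proof of the main theorem. The other two sections are supplements: Section 3 treats inventory control and Section 4 treats convex costs.

## 1. FORMULATION OF THE MODEL

We keep the notation of [1]. The drift $\mu$ is any real number, and $\sigma,\beta,h,p,K^\pm,k^\pm$ are positive. The holding-penalty cost rate and the cost of a transaction of size $\xi$ are

$$C(x)=\max[hx,-px],\qquad B(\xi)=\begin{cases}K^++k^+\xi, & \xi\ge 0,\\ K^-+k^-|\xi|, & \xi<0.\end{cases}$$

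Let $w$ be a standard Wiener process with respect to a given filtration. A policy $v$ consists of stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ and transactions $\phi_i$, each measurable at time $\tau_i$. Almost surely, only finitely many $\tau_i$ may lie in any bounded interval. Starting from $x_0$, the balance and the expected cost are

$$x(t)=x_0-\mu t-\sigma w(t)+\sum_{\tau_i\le t}\phi_i, \tag{1}$$

$$J_{x_0}(v)=E\Big\{\int_0^\infty e^{-\beta t}C(x(t))\,dt+\sum_{\tau_i<\infty} e^{-\beta\tau_i}B(\phi_i)\Big\}. \tag{2}$$

A simple policy with $d<D<U<u$ is a policy in this sense. Indeed, between two successive transactions the continuous path $\mu t+\sigma w(t)$ must move by at least $\min[D-d,\,u-U]$, so transactions cannot accumulate.

The hypothesis of the main theorem, which is condition (13) of [1], is

$$h>\beta k^-\quad\text{and}\quad p>\beta k^+. \tag{3}$$

We write

$$Lf=\tfrac12\sigma^2f''-\mu f'-\beta f.$$

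The solutions of $Lf=0$ are the linear combinations of $e^{\lambda_1x}$ and $e^{\lambda_2x}$, where $\lambda_1>0>\lambda_2$ are the roots of $\frac12\sigma^2\lambda^2-\mu\lambda-\beta=0$.

## 2. EXISTENCE OF AN OPTIMAL SIMPLE CASH MANAGEMENT POLICY

If $V(x)$ is the least cost attainable from $x$, then neither waiting nor transacting should improve on it. This suggests the inequalities

$$LV(x)+C(x)\ge0\quad\text{for almost every }x, \tag{4}$$

$$V(x)\le B(\xi)+V(x+\xi)\quad\text{for all }x,\xi. \tag{5}$$

The first lemma shows that they certify optimality.

**LEMMA 1.** *Let $V$ have a bounded Lipschitz derivative and satisfy (4) and (5). Then $V(x_0)\le J_{x_0}(v)$ for every $x_0$ and every policy $v$.*

*Suppose also that, for some $d<D<U<u$, equality holds in (4) almost everywhere on $(d,u)$, and that equality holds in (5) both when $x\le d$, $x+\xi=D$ and when $x\ge u$, $x+\xi=U$. Then the simple policy $(d,D,U,u)$ costs exactly $V(x_0)$.*

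*Proof.* Itô's formula is valid for functions with an absolutely continuous derivative, and a Wiener process with drift spends zero time in any Lebesgue null set [5, Sections 3.6 and 3.7]. Applying the formula between transactions and adding the jumps gives

$$e^{-\beta t}V(x(t))=V(x_0)+\int_0^te^{-\beta r}LV(x(r))\,dr+\sum_{\tau_i\le t}e^{-\beta\tau_i}\Delta_i-M(t).$$

Here $\Delta_i$ is the change in $V$ caused by the $i$th transaction. The term $M(t)=\sigma\int_0^te^{-\beta r}V'(x(r))\,dw(r)$ has mean zero because $V'$ is bounded. Let $Y(t)$ be the discounted cost incurred in $[0,t]$. Since $LV\ge-C$ and $\Delta_i\ge-B(\phi_i)$,

$$V(x_0)\le Y(t)+e^{-\beta t}V(x(t))+M(t). \tag{6}$$

For the first claim we may assume $J_{x_0}(v)<\infty$. As $|V|$ is at most a constant multiple of $1+C$, the function $e^{-\beta t}E|V(x(t))|$ is integrable over $[0,\infty)$. It therefore tends to zero along some sequence $t_n\to\infty$. Taking expectations in (6) along this sequence gives $V(x_0)\le J_{x_0}(v)$.

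Under the additional hypotheses, the simple policy keeps $x(t)$ in $(d,u)$ and makes (6) an equality. Taking expectations and letting $t\to\infty$ shows that its cost is $V(x_0)$. ∎

We construct $V$ from its derivative $g$. Differentiating $LV+C=0$ gives

$$Lg+C'=0. \tag{7}$$

By a *solution* of (7) we mean a function on the real line, with a locally Lipschitz derivative, that satisfies (7) at every point when $C'$ and $g''$ are read as right derivatives. With this convention the kink of $C$ needs no separate treatment.

The next lemma lists the properties we want of $g$. It should match the proportional costs at $d$ and $u$, and the net gain from each transaction should just pay the fixed cost.

**LEMMA 2.** *Under (3) there are numbers $d<D<U<u$, with $d<0<u$, and a solution $g$ of (7) such that*

$$g(d)=-k^+,\qquad g(u)=k^-, \tag{8}$$

$$g<-k^+\text{ on }(d,D),\qquad -k^+\le g\le k^-\text{ on }[D,U],\qquad g>k^-\text{ on }(U,u), \tag{9}$$

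$$\int_d^D(-k^+-g)\,dx=K^+,\qquad \int_U^u(g-k^-)\,dx=K^-. \tag{10}$$

*Proof.* The proof is given in the appendix.

**THEOREM 1.** *Under (3) there are numbers $d<D<U<u$ such that, for every initial balance, the simple policy $(d,D,U,u)$ minimizes (2) over all policies.*

*Proof.* Take $d,D,U,u$ and $g$ from Lemma 2, and let $V$ be a function with

$$V'(x)=\begin{cases}-k^+,&x\le d,\\ g(x),&d\le x\le u,\\ k^-,&u\le x.\end{cases}$$

By (8), $V'$ is bounded and Lipschitz.

Consider (4), and put $F=LV+C$. On $(d,u)$ the function $F$ is Lipschitz, and its derivative vanishes almost everywhere by (7). So $F$ is constant there, and by adding a constant to $V$ we make $F=0$ on $(d,u)$.

By (8) and (9), $g'(d)\le0$ and $g'(u)\le0$. The only term of $F$ that can jump is $\frac12\sigma^2V''$, and it is zero outside $[d,u]$. Hence

$$F(d-)=-\tfrac12\sigma^2g'(d)\ge0,\qquad F(u+)=-\tfrac12\sigma^2g'(u)\ge0.$$

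Moreover, by (3) and $d<0<u$,

$$F'=C'+\beta k^+<0\ \text{ for }x<d,\qquad F'=C'-\beta k^->0\ \text{ for }x>u. \tag{11}$$

Thus $F\ge0$ outside $[d,u]$, and (4) holds.

Now consider (5). The function $-k^+-V'$ is zero to the left of $d$ and is positive only on $(d,D)$. For $\xi\ge0$, therefore, (10) gives

$$V(x)-V(x+\xi)-k^+\xi=\int_x^{x+\xi}(-k^+-V'(y))\,dy\le K^+,$$

with equality when $x\le d$ and $x+\xi=D$. Likewise $V'-k^-$ is zero to the right of $u$ and is positive only on $(U,u)$. For $\xi<0$ this gives

$$V(x)-V(x+\xi)-k^-|\xi|=\int_{x+\xi}^x(V'(y)-k^-)\,dy\le K^-,$$

with equality when $x\ge u$ and $x+\xi=U$. All hypotheses of Lemma 1 are met. ∎

The proof shows that $V$ is the minimal cost, and that $(d,D)=\{V'<-k^+\}$ and $(U,u)=\{V'>k^-\}$. The four numbers in Lemma 2 are therefore unique.

## 3. EXISTENCE OF AN OPTIMAL SIMPLE INVENTORY POLICY

In the inventory model of [1] only transactions $\xi\ge0$ are allowed. They cost $K+k\xi$, where $K>0$ and $k\ge0$. The following result is Theorem 2 of [1], where its proof is outlined. We use the function $G$ and the property (A4) from the appendix.

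**THEOREM 2.** *If $p>\beta k$, there are numbers $s<S$ such that it is optimal to order up to $S$ whenever the inventory is at or below $s$, and not to order otherwise.*

*Proof.* For $s\le0$ let

$$g_s(x)=G(x)-(G(s)+k)e^{\lambda_2(x-s)}.$$

This is a solution of (7) with $g_s(s)=-k$. For $x\ge0$ we have $g_s(x)\ge G(x)-(h/\beta+k)e^{\lambda_2x}$. So there is an $R>0$, independent of $s$, with $g_s>0$ on $[R,\infty)$.

The area $A(s)=\int_s^R\max[-k-g_s,0]\,dx$ is continuous in $s$. It vanishes at $s=0$, because $g_0(x)=h/\beta-(h/\beta+k)e^{\lambda_2x}\ge-k$ for $x\ge0$. It tends to infinity as $s\to-\infty$, because $g_s\to G$ uniformly on bounded sets and $G(-\infty)=-p/\beta<-k$. Choose $s<0$ with $A(s)=K$. By (A4) on $[s,R]$, the set of $x>s$ with $g_s(x)<-k$ is an interval $(s,S)$.

Put $V'(x)=g_s(\max[x,s])$, which is bounded and Lipschitz. With the constant in $V$ chosen as before, the proof of Theorem 1 gives (4), with equality on $(s,\infty)$. It also gives (5) for $\xi\ge0$, with equality when $x\le s$ and $x+\xi=S$.

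The proof of Lemma 1 now applies with one change. Under the stated policy $x(t)$ is not bounded, but

$$|x(t)|\le|x_0|+|S|+|\mu|t+2\sigma\max_{r\le t}|w(r)|,$$

so we still have $e^{-\beta t}E|V(x(t))|\to0$. ∎

## 4. CONVEX HOLDING-PENALTY COSTS

The method also gives a version of the theorem of Dai and Yao [2]. They allow some exponential growth of $C$, which we exclude. They assume piecewise smoothness, which we do not need.

**THEOREM 3.** *Let $C\ge0$ be convex and of at most polynomial growth, with $C(0)=0$. Suppose that $C'(+\infty)>\beta k^-$ and $C'(-\infty)<-\beta k^+$, where the limits may be infinite. Then the conclusion of Theorem 1 holds.*

*Proof.* In the appendix replace (A1) by

$$G(x)=\frac{2}{\sigma^2(\lambda_1-\lambda_2)}\Big\{\int_x^\infty e^{\lambda_1(x-y)}C'(y)\,dy+\int_{-\infty}^xe^{\lambda_2(x-y)}C'(y)\,dy\Big\}.$$

Differentiation shows that $G$ solves (7). The function $\beta G$ is the convolution of $C'$ with a two-sided exponential probability density. Hence $G$ has polynomial growth, and $\beta G(\pm\infty)=C'(\pm\infty)$ by monotone convergence.

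In Step 1 the coefficients $a,b$ now grow at most polynomially in $n$, so that $g_{-n,n}\to G$ as before. In (A5) we replace $h$ by $C'(u)$, which is bounded along the minimizing sequence of Step 3. The rest of the appendix is unchanged.

Applied at the extreme points of $g$ on $[d,u]$, (A3) and the monotonicity of $C'$ give $C'(u)>\beta k^-$ and $C'(d)<-\beta k^+$. This yields (11). Finally, $C$ grows at least linearly in both directions, so the proof of Lemma 1 remains valid. ∎

## APPENDIX

**LEMMA 2.** *Under (3) there are numbers $d<D<U<u$, with $d<0<u$, and a solution $g$ of (7) satisfying (8)–(10).*

*Proof.* **Step 1. Wide intervals exist.** Put $c=(h+p)/(\beta(\lambda_1-\lambda_2))$ and

$$G(x)=\begin{cases}h/\beta-c\lambda_1e^{\lambda_2x},&x\ge0,\\ -p/\beta-c\lambda_2e^{\lambda_1x},&x\le0.\end{cases} \tag{A1}$$

The two pieces have the same value and slope at zero, so $G$ is a bounded solution of (7). For any $d<u$ let

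$$g_{d,u}(x)=G(x)+ae^{\lambda_1(x-u)}+be^{\lambda_2(x-d)}, \tag{A2}$$

with $a$ and $b$ chosen so that (8) holds. These are two linear equations with determinant $1-e^{-(\lambda_1-\lambda_2)(u-d)}>0$, so $a$ and $b$ exist and depend continuously on $d$ and $u$. The two areas

$$A^+(d,u)=\int_d^u\max[-k^+-g_{d,u},\,0]\,dx,\qquad A^-(d,u)=\int_d^u\max[g_{d,u}-k^-,\,0]\,dx$$

are therefore continuous as well. Call the interval $(d,u)$ *wide* if $A^+(d,u)\ge K^+$ and $A^-(d,u)\ge K^-$.

Take $(d,u)=(-n,n)$ and let $n\to\infty$. The coefficients $a,b$ stay bounded, so $g_{-n,n}\to G$ uniformly on bounded sets. By (3),

$$G(-\infty)=-p/\beta<-k^+,\qquad G(+\infty)=h/\beta>k^-.$$

Hence both areas tend to infinity, and $(-n,n)$ is wide for large $n$.

**Step 2. Every wide interval has the shape (9).** Let $g$ be any solution of (7). At a local maximum $g'=0$ and $g''\le0$, while at a local minimum $g'=0$ and $g''\ge0$. By (7),

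$$\beta g\le C'\ \text{ at a local maximum},\qquad \beta g\ge C'\ \text{ at a local minimum}. \tag{A3}$$

It follows that $g$ cannot rise, fall and rise again. Precisely,

$$\text{there are no }d<x_1<x_2<u\ \text{ with }\ g(d)\le g(x_1),\quad g(x_1)>g(x_2),\quad g(x_2)\le g(u). \tag{A4}$$

For if there were, $g$ would attain its maximum over $[d,x_2]$ at an interior point $y$, and its minimum over $[y,u]$ at an interior point $z$. Then $y<z$, and (A3) would give

$$C'(y)\ge\beta g(y)>\beta g(z)\ge C'(z).$$

This is impossible because $C'$ is nondecreasing.

Now let $(d,u)$ be wide and let $g=g_{d,u}$. By (8) and (A4), as $x$ increases through $(d,u)$, each of the inequalities $g(x)\ge-k^+$ and $g(x)>k^-$ persists once it holds. The subsets of $(d,u)$ on which $g<-k^+$ and $g>k^-$ are open, and they are nonempty because both areas are positive. They are therefore intervals $(d,D)$ and $(U,u)$, and $D<U$ by continuity. This is (9).

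In particular, $g$ has a negative minimum and a positive maximum over $[d,u]$, both at interior points. By (A3), $C'$ takes both signs in $(d,u)$, and $g\le h/\beta$ on $[d,u]$. Every wide interval thus satisfies

$$d<0<u,\qquad K^-\le A^-(d,u)\le(u-d)h/\beta. \tag{A5}$$

**Step 3. A shortest wide interval satisfies (10).** Take a sequence of wide intervals whose lengths tend to the infimum of all such lengths. By (A5) their endpoints are bounded and their lengths stay away from zero. A subsequence therefore converges to an interval $(d,u)$ with $d<u$, which is wide because the areas are continuous.

Let $g=g_{d,u}$ for this shortest wide interval, and take $D,U$ from Step 2. The integrals in (10) are $A^+(d,u)$ and $A^-(d,u)$. It remains to show that neither exceeds its fixed cost.

Suppose that $A^-(d,u)>K^-$. Choose $u'\in(U,u)$ so close to $u$ that $A^-(d,u')>K^-$. The difference $g-g_{d,u'}$ vanishes at $d$, so by (A2) it is a multiple of $e^{\lambda_1(x-d)}-e^{\lambda_2(x-d)}$. Its value at $u'$ is $g(u')-k^->0$, so it is positive for all $x>d$. Since $D<u'$,

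$$A^+(d,u')\ge\int_d^D(-k^+-g_{d,u'})\,dx\ge\int_d^D(-k^+-g)\,dx\ge K^+.$$

Thus $(d,u')$ is a shorter wide interval, a contradiction.

Suppose that $A^+(d,u)>K^+$. Choose $d'\in(d,D)$ with $A^+(d',u)>K^+$. The difference $g_{d',u}-g$ vanishes at $u$ and is positive at $d'$, so in the same way it is positive for all $x<u$. Since $d'<U$, we get $A^-(d',u)\ge\int_U^u(g-k^-)\,dx\ge K^-$. Thus $(d',u)$ is a shorter wide interval, again a contradiction. This proves (10). ∎
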